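\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\brn}{{\mathbb{R}^n}}
\newcommand{\brd}{{\mathbb{R}^d}}
\newcommand{\sn}{\mathbb{S}^n}
\newcommand{\fr}{\mathcal{F}}
\newcommand{\dr}{\mathcal{D}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\kr}{\mathcal{K}}
\newcommand{\ir}{\mathcal{I}}
\newcommand{\hv}{\hat{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[2]

\begin{document}

\title{Existence Criterion for Mean Field Type Control Problems with State-Independent Affine Volatility Functions and Large Quadratic Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a large quadratic control cost guarantees an optimal control for mean field type control problems with nonlinear drifts and nonconvex costs. The control acts only through a volatility $\sigma(v)$ which is affine in $v$, invertible at $v=0$, and independent of the state and its law. The drift is Lipschitz, and the drift and the costs have Lipschitz derivatives. We prove that optimal controls exist for all such data, all large penalties and all square-integrable initial states if and only if the set of matrices on which the Hamiltonian is finite is open. If it is not open, then an arbitrarily small, smooth, compactly supported drift, added to a coercive linear-quadratic problem, leaves no optimal control for any initial state. This is the generic case when there are fewer than $n(n+1)/2$ controls in dimension $n$. For $\sigma(v)=I+v$, with $v$ in a space of symmetric matrices carrying the Frobenius norm, the criterion says that this space is a Jordan algebra. We also show that a large penalty does not guarantee uniqueness for any nonconstant $\sigma$ of our form.
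\end{abstract}

\noindent\emph{Subject Classification:} 49J55, 49N80, 93E20, 35K55, 49L25.

\section{Introduction}

Mean field type control problems with a controlled volatility have been approached in two main ways. For linear dynamics and convex costs, the maximum principle gives a unique optimal control; see Carmona-Delarue \cite{CD} and Bensoussan-Huang-Tang-Yam \cite{BHTY1}. Without convexity, compactness gives relaxed optimal controls when the control cost grows strictly faster than the covariance; see Haussmann-Lepeltier \cite{HL}, Lacker \cite{La} and Djete-Possama\"i-Tan \cite{DPT}. Bensoussan-Huang-Yam \cite[Theorems 2 and 4]{BHY} stated a result outside both settings. In it, the drift is nonlinear in the state and its law, the volatility is affine in the control, and the cost grows quadratically. A unique optimal control is asserted once the convexity constant $\lambda$ of the control cost exceeds a threshold. Nonlinear drifts are also treated in Bensoussan-Wong-Yam-Yuan \cite{BWYY} and Bensoussan-Huang-Tang-Yam \cite{BHTY2}, where the control acts nondegenerately on the drift and the second derivatives of the drift decay at infinity.

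Our aim is to find out for which volatility functions a large $\lambda$ is enough. We consider $\sigma(v)=\sigma_0+C(v)$, with $\sigma_0$ invertible and $C$ linear, an uncontrolled drift, and the control cost $\lambda|v|^2$. The drift and the other costs may depend on the state and its law, and have Lipschitz derivatives. The answer is read off from
\begin{align*}
	H(M)=\inf_{v}\Big\{\lambda|v|^2+\tfrac12\tr\big(\sigma(v)\sigma(v)^*M\big)\Big\}.
\end{align*}
A large $\lambda$ gives existence for all data exactly when $\{H>-\infty\}$ is open (Theorem~\ref{thm:main}). In that case there is an optimal feedback which is locally Lipschitz in the state before the terminal time. In the other case, existence fails for every initial state, in problems which are arbitrarily close to a coercive linear-quadratic one. For instance, among the planar volatilities
\begin{align}\label{three}
	\begin{pmatrix}1+v&0\\0&1+v\end{pmatrix},\qquad
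	\begin{pmatrix}1+v&0\\0&1-v\end{pmatrix},\qquad
	\begin{pmatrix}1&-v\\v&1\end{pmatrix},
\end{align}
only the first has the existence property, although only the third is uniformly elliptic. Uniqueness fails for every nonconstant $\sigma$ of our form (Theorem~\ref{thm:uniq}). Remark~\ref{rem:BHY} draws the consequences for \cite{BHY}.

The closest earlier results on the positive side are those of Loeper \cite{Lo} and Bouchard-Loeper-Soner-Zhou \cite{BLSZ}. In dimension one and without mean field terms, they keep the second derivative of the value function away from the singularity of $H$. Our criterion always holds in dimension one, so the dichotomy does not appear there. For local well-posedness of master equations with volatility control, see Mou-Zhang-Zhou \cite{MZZ}. On the negative side, non-attainment is well known for linear-quadratic problems which are not coercive; see Sun-Li-Yong \cite{SLY}. Several ideas below are borrowed. Variations of time are used by Clarke \cite{Cl} and Cellina-Treu-Zagatti \cite{CTZ} for deterministic problems without superlinear growth. The linearization of a mean field type problem at a minimizer goes back to Lasry-Lions \cite{LL}. A boundary point at which $H$ is finite is an analogue of the hard case of Mor\'e-Sorensen \cite{MS}.

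The plan is as follows. Section~\ref{sec:2} fixes the notation and recalls the parabolic estimates that we use. Section~\ref{sec:3} formulates the problem and states the criterion. Section~\ref{sec:nec} proves its necessity by a construction, and Section~\ref{sec:suf} proves its sufficiency. In Section~\ref{sec:app}, we evaluate the criterion for several classes of volatility functions and treat uniqueness. Three lemmas are proven in the appendices.

\section{Problem Setting and Notations}\label{sec:2}

\subsection{Wasserstein space and derivatives of functionals}

We write $\sn$ for the symmetric $n\times n$ matrices, $^*$ for the transpose, $|\cdot|$ for the Euclidean and Frobenius norms, $e_1$ for the first basis vector, and $B_\rho$ for the open ball of radius $\rho$ about $0$. On the space $\mathcal{P}_2(\brn)$ of laws with a second moment, $W_1$ and $W_2$ are the Wasserstein distances; continuity in the law refers to $W_2$. The mean of $m$ is $\bar m$, and $|m|_2:=W_2(m,\delta_0)$. The linear functional derivative of $\Phi$ is characterized by
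\begin{align*}
	\Phi(m')-\Phi(m)=\int_0^1\int_\brn\frac{d\Phi}{d\nu}\big(m+r(m'-m)\big)(y)\,d(m'-m)(y)\,dr,
\end{align*}
and we normalize it to vanish at $y=0$. If $D_y\frac{d\Phi}{d\nu}$ is $l$-Lipschitz in $m$, then Kantorovich duality gives
\begin{align}\label{taylor}
	\Big|\Phi(m')-\Phi(m)-\int_\brn\frac{d\Phi}{d\nu}(m)\,d(m'-m)\Big|\le l\,W_1(m,m')\,W_2(m,m').
\end{align}

\subsection{Wiener process and filtrations}

We work on a filtered probability space carrying an $n$-dimensional Wiener process $w$. The initial state $\xi$ is square-integrable and $\fr_0$-measurable. A control is a progressively measurable $\brd$-valued process $v$ with $\e\int_0^T|v_s|^2ds<\infty$. The Hilbert space formulation of \cite{BHY} is the case in which the underlying space is $(\brn\times\Omega,m\otimes\mathbb{P})$. The filtration is arbitrary, except in Theorem~\ref{thm:uniq}. For a process $X$, we set $X_*:=\sup_s|X_s|$.

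\subsection{Parabolic regularity}

Let $Q=[s_1,s_2)\times B$, where $B$ is an open ball, and let $\dist$ be the parabolic distance. We use two published results.

\medskip\noindent
\textbf{(R1)} (Crandall-Kocan-\'Swi\k{e}ch \cite{CKS}.) If $F$ is uniformly elliptic and $f,h$ are continuous, then every continuous viscosity solution of $\partial_su+F(D^2u)+f\cdot Du+h=0$ in $Q$ has a locally H\"older continuous gradient $Du$.

\medskip\noindent
\textbf{(R2)} (The pointwise form of the Evans-Krylov estimate, Wang \cite{Wa}.) Let $F(M,\zeta)$ be concave and uniformly elliptic in $M$, with $|F(0,\zeta)|\le L$ and $|F(M,\zeta)-F(M,\zeta')|\le L(1+|M|)\dist(\zeta,\zeta')^\tau$ for some $\tau\in(0,1)$. Let $u$ and $q$ be continuous and bounded by $L$, and let
\begin{align}\label{pde}
	\partial_su+F(D^2u,\cdot)+q=0\quad\text{in }Q
\end{align}
in the viscosity sense. Suppose that $|q(\zeta)-q(\zeta_0)|\le L\dist(\zeta,\zeta_0)^\tau$ for one point $\zeta_0$ and all $\zeta$. Then some polynomial $\Pi$ of parabolic degree two satisfies \eqref{pde} at $\zeta_0$, and $|u-\Pi|\le L'\dist(\cdot,\zeta_0)^{2+\tau'}$ at the points of $Q$ not earlier than $\zeta_0$. The constant $L'$ also bounds the coefficients of $\Pi$. For $\zeta_0$ in a given compact subset of $Q$, the constants $\tau'>0$ and $L'$ depend only on $Q$, $L$, $\tau$ and the ellipticity constants.

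\medskip
Our source terms will have no uniform H\"older modulus in time. The next lemma, proven in Appendix~\ref{app:reg}, shows that none is needed.

\begin{lemma}\label{lem:reg}
	In (R2), replace the condition at $\zeta_0$ by $|q(s,x)-q(s,x')|\le L|x-x'|^\tau$ on $Q$. Then $u\in C^{1,2}(Q)$. On compact subsets of $Q$, the Hessian $D^2u$ is bounded and H\"older continuous in $(s,x)$, with constants depending on the same quantities as in (R2).
\end{lemma}

\section{Formulation of the Control Problem}\label{sec:3}

\subsection{Problem formulation}

Throughout, the volatility function is
\begin{align}\label{sigma}
	\sigma(v)=\sigma_0+C(v),\qquad \sigma_0\in\br^{n\times n}\text{ invertible},\qquad C:\brd\to\br^{n\times n}\text{ linear},
\end{align}
and $a(v):=\sigma(v)\sigma(v)^*$. For $\lambda>0$, the control problem is
\begin{equation}\label{P}
	\begin{aligned}
		&\inf_v\ J(v):=\lambda\,\e\int_0^T|v_s|^2ds+\int_0^TG(m_s,s)\,ds+G_T(m_T),\\
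		&\text{s.t.}\quad X_s=\xi+\int_0^sf(X_r,m_r,r)\,dr+\int_0^s\sigma(v_r)\,dw_r,
	\end{aligned}
\end{equation}
where $m_s$ is the law of $X_s$. The data obey the following conditions, with a constant $l$.

\medskip\noindent
\textbf{(B1)} The drift $f$ is continuous, and $|f(x,m,s)|\le l(1+|x|+|m|_2)$. The derivatives $D_xf$ and $D_y\frac{df}{d\nu}$ exist, are continuous and bounded by $l$, and are $l$-Lipschitz in $(x,m,y)$.

\medskip\noindent
\textbf{(B2)} The costs $G$ and $G_T$ are continuous and bounded in absolute value by $l(1+|m|_2^2)$. The derivatives $D_y\frac{dG}{d\nu}$ and $D_y\frac{dG_T}{d\nu}$ exist, are continuous and bounded by $l(1+|y|+|m|_2)$, and are $l$-Lipschitz in $(m,y)$.

\medskip
No convexity is assumed. Condition (B1) is the drift assumption of \cite{BHY}, for an uncontrolled drift, together with Lipschitz continuity of the derivatives. Condition (B2) covers the costs $\int g(x,m,s)dm(x)$ and $\int g_T(x,m)dm(x)$ under Assumption (B2') of \cite{BHY}. All our counterexamples use the costs
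\begin{align}\label{quad}
	G=0,\qquad G_T(m)=\int_\brn|x|^2dm(x).
\end{align}

\subsection{The Hamiltonian and the criterion}

For $v\in\brd$ and $M\in\sn$, we define the Lagrangian
\begin{align*}
	\ell(v,M):=\lambda|v|^2+\tfrac12\tr(a(v)M)=v^*A(M)v+b(M)\cdot v+\tfrac12\tr(a(0)M),
\end{align*}
where the symmetric matrix $A(M)$ and the vector $b(M)$ are given by
\begin{align*}
	v^*A(M)v=\lambda|v|^2+\tfrac12\tr\big(C(v)^*MC(v)\big),\qquad b(M)\cdot v=\tr\big(C(v)^*M\sigma_0\big).
\end{align*}
The map $A$ is affine and nondecreasing, and $A(0)=\lambda I$. We set
\begin{align*}
	H(M):=\inf_{v\in\brd}\ell(v,M),\qquad \dr:=\{M:H(M)>-\infty\},\qquad \oo:=\{M:A(M)>0\}.
\end{align*}
Then $\oo$ is open and $\oo\subset\dr\subset\{A\ge0\}$. On $\oo$, the unique minimizer is $\hv(M)=-\frac12A(M)^{-1}b(M)$, and $H$ is smooth with $DH(M)=\frac12a(\hv(M))$. Changing $\lambda$ dilates $\dr$, so the openness of $\dr$ is a property of $\sigma$ alone.

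\begin{lemma}\label{lem:open}
	The set $\dr$ is open if and only if $\dr=\oo$. In this case, $\sigma(\hv(M))$ is invertible for every $M\in\oo$.
\end{lemma}

\begin{proof}
	Let $M\in\dr\setminus\oo$, and let $e$ be a unit vector with $A(M)e=0$. Then $e^*A((1+\epsilon)M)e=-\epsilon\lambda<0$ for $\epsilon>0$, so $M$ is not interior to $\dr$. This proves the first claim.

	Now let $M\in\oo$, and suppose that $\sigma(\hv)^*y=0$, where $\hv=\hv(M)$ and $y\ne0$. Then
	\begin{align*}
		\ell(v,M-ryy^*)=\ell(v,M)-\tfrac r2\,|C(v-\hv)^*y|^2,
	\end{align*}
	so $\hv$ is a critical point for every $r$. Since $C(\hv)^*y=-\sigma_0^*y\neq0$, there is a first $r>0$ at which $A(M-ryy^*)$ is singular. For this $r$, the function is convex and has a critical point. Hence $M-ryy^*\in\dr\setminus\oo$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
	For a volatility function of the form \eqref{sigma}, the following are equivalent.
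	\begin{enumerate}
		\item[(a)] The set $\dr$ is open.
		\item[(b)] For all $l,T>0$, there is $\lambda_0=\lambda_0(l,T,\sigma)$ such that Problem \eqref{P} has an optimal control for all data satisfying (B1) and (B2), all $\lambda\ge\lambda_0$ and all $\xi$.
		\item[(c)] For some $T>0$ and every $f$ satisfying (B1) with some constant, there is $\lambda_0$, which may depend on $f$, such that Problem \eqref{P} with the costs \eqref{quad} has an optimal control for all $\lambda\ge\lambda_0$ and all deterministic $\xi$.
	\end{enumerate}
\end{theorem}

Clearly (b) implies (c). The other two implications occupy the next two sections.

\section{Necessary Condition for the Solvability of Control Problem \eqref{P}}\label{sec:nec}

Without drift, the optimal control for the costs \eqref{quad} is the constant $\hv(2I)$. This vector is a rational function of $\lambda$ and tends to $0$ as $\lambda\to\infty$. So the set $\Lambda$ of those $\lambda>0$ for which $\sigma(\hv(2I))$ is singular is finite. It is empty for the third volatility in \eqref{three}, for which $b=0$.

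The construction prescribes the value function first. Its Hessian will equal a matrix of $\dr\setminus\oo$ on the cylinder
\begin{align*}
	\mathcal{Z}:=[T/3,2T/3]\times\bar B_1.
\end{align*}
There the state can be made to diffuse arbitrarily fast at no net cost. We put an extra cost inside the cylinder, which every control pays and which faster controls pay less. The following lemma supplies the Hessian, and is proven in Appendix~\ref{app:profile}.

\begin{lemma}\label{lem:profile}
	Let $M_0\in\dr\setminus\oo$. There are $\varphi\in C_c^\infty(\brn)$ and $K_0>0$ with the following property. For each $\delta\in(0,T/3)$, there is $\theta\in C_c^\infty(0,T)$, vanishing for $s\le T/3-\delta$, such that $M(s,y):=2I+\theta(s)D^2\varphi(y)$ satisfies:
	\begin{enumerate}
		\item[(i)] $M=M_0$ on $\mathcal{Z}$, and $M\in\oo$ outside $\mathcal{Z}$;
		\item[(ii)] the function $H(M(s,y))$ is of class $C^\infty$;
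		\item[(iii)] $|\hv(M(s,y))|\le K_0$ for $s<T/3$ and $|y|\le1$.
	\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:nec}
	Let $\sigma$ be of the form \eqref{sigma} with $\dr$ not open, and let $T>0$ and $\lambda\in(0,\infty)\setminus\Lambda$. For all large $\rho$, there is a drift $f_\rho\in C_c^\infty(\brn\times(0,T);\brn)$, independent of the law, such that Problem \eqref{P} with the costs \eqref{quad} has no optimal control, whatever the initial state and the filtration. Moreover, $f_\rho$ is supported in $|x-\rho e_1|\le R$, and its derivatives of order $j\ge0$ are bounded by $K_j'/\rho$, where $R$ and $K_j'$ do not depend on $\rho$.
\end{theorem}

\begin{proof}
	By Lemma~\ref{lem:open}, there is $M_0\in\dr\setminus\oo$. A quadratic function which is bounded below attains its minimum, so $\ell(\cdot,M_0)$ has a minimizer $v_0$. For a unit vector $e\in\ker A(M_0)$, we have
	\begin{align}\label{flat}
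		\ell(v_0+re,M_0)=H(M_0)\quad\text{for all }r\in\br,\qquad C(e)\neq0;
	\end{align}
	the last claim holds since otherwise $e^*A(M_0)e=\lambda$. Take $\varphi$ and $K_0$ from Lemma~\ref{lem:profile}, choose
	\begin{align}\label{delta}
		0<\delta<\min\{T/3,1/16\}\quad\text{with}\quad 256\,\delta\max_{|v|\le K_0}|\sigma(v)|^2\le\tfrac12,
	\end{align}
	and take the corresponding $\theta$ and $M$. Let $\mu(s,y)\ge0$ be smooth, and positive exactly on $(T/3,2T/3)\times B_{1/2}$. Writing $y=x-\rho e_1$, we define
	\begin{align*}
		u(s,x)&:=|x|^2+(T-s)H(2I)+\theta(s)\varphi(y),\\
		F(s,y)&:=\theta'(s)\varphi(y)+H(M(s,y))-H(2I)-\mu(s,y),\\
		f_\rho(x,s)&:=-\frac{F(s,y)}{2\rho+2y_1+\theta(s)\partial_1\varphi(y)}\,e_1,
	\end{align*}
	with $f_\rho=0$ outside the support of $F$. The function $F$ is smooth, compactly supported and independent of $\rho$. For large $\rho$, the denominator exceeds $\rho$ on the support of $F$. This gives the stated bounds, and we may assume that $|f_\rho|\le1$. The denominator equals $\partial_1u$, and $D^2u=M$. Therefore,
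	\begin{align*}
		\partial_su+f_\rho\cdot Du+H(D^2u)=\mu,\qquad u(T,x)=|x|^2.
	\end{align*}
	For any control $v$, with $Y:=X-\rho e_1$, It\^o's formula gives
	\begin{align}\label{ver}
		J(v)=\e\,u(0,\xi)+\e\int_0^T\mu(s,Y_s)\,ds+\e\int_0^T\big[\ell(v_s,M(s,Y_s))-H(M(s,Y_s))\big]ds.
	\end{align}
	The stochastic integral has mean zero, because $Du$ grows linearly and $X_*\in L^2$. Both integrands in \eqref{ver} are nonnegative.

	We first show that $\inf J=\e\,u(0,\xi)$. For $\epsilon>0$, let $\psi_\epsilon(s,y)$ minimize $\ell(v,M(s,y))+\epsilon|v-v_0|^2$. This function is smooth, is constant outside a compact set, and equals $v_0$ on $\mathcal{Z}$. As $\epsilon\downarrow0$, the minimal value decreases to $H(M(s,y))$, uniformly by Dini's theorem. Take $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$, and use the feedback
	\begin{align*}
		\psi_{\epsilon,r}(s,y):=\psi_\epsilon(s,y)+r\,\mathbf{1}_{[T/3,2T/3]}(s)\,\chi(y)\,e,
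	\end{align*}
	which is bounded and Lipschitz in $y$. By \eqref{flat}, the last term of \eqref{ver} tends to $0$ as $\epsilon\to0$, uniformly in $r$. Next, apply It\^o's formula on $[T/3,2T/3]$ to a function in $C_c^\infty(\brn)$ which equals $|y|^2$ on $B_1$. Its second order term is $|\sigma(\psi_{\epsilon,r})|^2$ in $B_1$, and is bounded independently of $r$ outside $B_1$. Hence
	\begin{align*}
		|\sigma(v_0+re)|^2\ \e\int_{T/3}^{2T/3}\mathbf{1}_{\{|Y_s|<1/2\}}\,ds\le K_\epsilon,
	\end{align*}
	with $K_\epsilon$ independent of $r$. Since $C(e)\ne0$, the middle term of \eqref{ver} tends to $0$ as $r\to\infty$. This proves the claim.

	Suppose now that $v$ is optimal. Then both integrands in \eqref{ver} vanish almost everywhere, and $v_s=\hv(M(s,Y_s))$ for almost every $s<T/3$. Up to the time $T/3-\delta$, we have $X_s=\xi+\sigma(\hv(2I))w_s$. As $\lambda\notin\Lambda$, the event $\{|Y_{T/3-\delta}|<1/8\}$ has positive probability. On this event, $|v_s|\le K_0$ from the time $T/3-\delta$ until $T/3$ or the exit of $Y$ from $B_1$, whichever comes first. During this period, the drift moves $Y$ by at most $1/16$. By Doob's inequality and \eqref{delta}, the same is true of the martingale part with conditional probability at least $1/2$. So $|Y_{T/3}|<1/4$ with positive probability. The continuity of $Y$ then gives $\e\int_0^T\mu(s,Y_s)ds>0$, a contradiction.
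\end{proof}

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{thm:main}]
	Suppose that $\dr$ is not open, and fix $T$. Choose $\lambda_j\to\infty$ outside $\Lambda$. Let $f^j$ be a drift given by Theorem~\ref{thm:nec} for $\lambda_j$, with $C^2$ norm at most $1$. Take $\chi\in C_c^\infty(-T-1,T+1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-T,T]$, and set
	\begin{align*}
		f(x,m,s):=\sum_{j\ge1}\chi\big(\bar m\cdot e_1-j(2T+3)\big)f^j(x,s).
	\end{align*}
	This drift satisfies (B1), and $|f|\le1$. Under any control, the mean of the state moves by at most $T$. For $\xi=j(2T+3)e_1$, the problem therefore coincides with the one for $f^j$, and has no optimal control when $\lambda=\lambda_j$.
\end{proof}

\section{Sufficient Condition for the Solvability of Control Problem \eqref{P}}\label{sec:suf}

In this section, (B1) and (B2) are in force. Constants $c$ depend only on $(l,T,\sigma)$. Constants $K$ may also depend on $\lambda$ and $\e|\xi|^2$, and constants $K_\rho$ on a radius $\rho$ as well. None of them depends on the truncation level $k$ introduced below. We assume that $\lambda\ge\lambda_0$, where $\lambda_0$ is chosen larger than finitely many constants of the type $c$.

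For an integer $k\ge1$, let $U_k$ be the convex hull of $\{(a(v)+I/k,|v|^2):|v|\le k\}$, and set
\begin{align*}
	H_k(M):=\min_{(\alpha,\gamma)\in U_k}\big\{\lambda\gamma+\tfrac12\tr(\alpha M)\big\}=\min_{|v|\le k}\ell(v,M)+\frac{\tr M}{2k}.
\end{align*}
Note that $\tr\alpha\le c(1+\gamma)$ on $U_k$. A \emph{$k$-control} on $[t,T]$ consists of a continuous square-integrable martingale $z$, on some filtered space, and a progressively measurable $U_k$-valued process $(\alpha,\gamma)$ with $d\langle z\rangle_s=\alpha_sds$. We put $\Gamma_s:=\int_t^s\gamma_rdr$, and identify the $k$-control with the law $\pi$ of $(z,\langle z\rangle,\Gamma)$. When $t=0$ and $z_0$ has the law of $\xi$, we define the state and the cost $J_k(\pi)$ as in \eqref{P}, with $z$ in place of $\xi+\int\sigma(v)dw$ and $\Gamma_T$ in place of $\int|v|^2ds$.

The first step, proven in Appendix~\ref{app:lin}, reduces the truncated problem to a standard one.

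\begin{lemma}\label{lem:lin}
	The $k$-controls on $[t,T]$ with a given law of $z_t$ form a convex set, which is compact for $W_2$ on path space. The cost $J_k$ has a minimizer $\pi^k$, whose state laws $m^k_s$ satisfy $|m_s^k|_2\le K$, and
	\begin{align}\label{limsup}
		\limsup_{k\to\infty}J_k(\pi^k)\le\inf J.
	\end{align}
	Write $f(s,x):=f(x,m^k_s,s)$. There are continuous functions $h(s,x)$ and $h_T(x)$, depending on $k$ and vanishing at $x=0$, with
	\begin{align}\label{hb}
		|Dh|,\,|Dh_T|\le l|x|+K,\qquad \mathrm{Lip}_x(Dh)\le K,\qquad \mathrm{Lip}(Dh_T)\le l,
	\end{align}
	such that $\pi^k$ minimizes $\ir_0$ among the $k$-controls with its initial law. Here,
	\begin{align*}
		\ir_t(\pi):=\e\Big[\lambda\Gamma_T+\int_t^Th(s,X_s)\,ds+h_T(X_T)\Big],\qquad X_s=z_s+\int_t^sf(r,X_r)\,dr.
	\end{align*}
\end{lemma}

Let $u(t,x)=u^k(t,x)$ be the infimum of $\ir_t$ over the ordinary controls with $|v|\le k$. For these, $z=x+\int_t^\cdot\sigma(v)dw+k^{-1/2}\int_t^\cdot dw'$, with a second Wiener process $w'$. This is a standard problem with a compact control set. Its value $u$ is continuous, grows at most quadratically, and is a viscosity solution of
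\begin{align}\label{HJB}
	\partial_su+H_k(D^2u)+f\cdot Du+h=0,\qquad u(T,\cdot)=h_T;
\end{align}
see \cite[Chapter 3]{Kr} and \cite[Chapter 4]{Ph}. For fixed $k$, the operator $H_k$ is concave and uniformly elliptic. By (R1), and Lemma~\ref{lem:reg} with $q=f\cdot Du+h$, we have $u\in C^{1,2}([0,T)\times\brn)$. For any $k$-control, It\^o's formula and localization give
\begin{equation}\label{verk}
	\begin{aligned}
		&\e\Big[\lambda(\Gamma_T-\Gamma_s)+\int_s^Th(r,X_r)dr+h_T(X_T)\,\Big|\,\fr_s\Big]=u(s,X_s)+\e\Big[\int_s^T\mathcal{E}_r\,dr\,\Big|\,\fr_s\Big],\\
		&\text{where}\quad \mathcal{E}_r:=\lambda\gamma_r+\tfrac12\tr\big(\alpha_rD^2u(r,X_r)\big)-H_k\big(D^2u(r,X_r)\big)\ge0.
	\end{aligned}
\end{equation}
Nearly optimal ordinary controls can be chosen on a fine countable partition of the initial points. Hence, for a given law of $z_t$, the infimum of $\ir_t$ equals $\e\,u(t,z_t)$. It is attained by compactness, and every minimizer has $\mathcal{E}=0$ almost everywhere.

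\begin{lemma}\label{lem:mom}
	We have $|u(t,x)|\le K(1+|x|^2)$. Every minimizer of $\ir_t$, for any given law of $z_t$, satisfies
	\begin{align}\label{four}
		\e\big[X_*^4+z_*^4\,\big|\,\fr_t\big]\le K(1+|z_t|^4).
	\end{align}
\end{lemma}

\begin{proof}
	By \eqref{hb}, we have $|h|,|h_T|\le c|x|^2+K$, and the control $v=0$ gives $u\le c|x|^2+K$. By the inequalities of Doob and Gr\"onwall,
	\begin{align*}
		\e\Big[\sup_{r\ge s}|X_r|^2\,\Big|\,\fr_s\Big]\le c|X_s|^2+c\,\e[\Gamma_T-\Gamma_s|\fr_s]+K.
	\end{align*}
	For $\lambda\ge\lambda_0$, \eqref{verk} with $\mathcal{E}=0$ thus yields $\e[\Gamma_T-\Gamma_s|\fr_s]\le\frac c\lambda|X_s|^2+K$. We now use the classical energy argument. Let $\|\cdot\|_p$ denote the $L^p$ norm conditional on $\fr_t$. Since $\Gamma_T^2=2\int_t^T(\Gamma_T-\Gamma_s)\gamma_sds$,
	\begin{align*}
		\|\Gamma_T\|_2^2\le2\,\e\Big[\Gamma_T\Big(\frac c\lambda X_*^2+K\Big)\Big|\,\fr_t\Big],\qquad\text{so}\qquad\|\Gamma_T\|_2\le\frac c\lambda\|X_*\|_4^2+K.
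	\end{align*}
	The Burkholder-Davis-Gundy inequality gives $\|X_*\|_4^2+\|z_*\|_4^2\le c|z_t|^2+c\|\Gamma_T\|_2+K$. All these norms are finite, as $U_k$ is bounded. For $\lambda\ge\lambda_0$, we obtain \eqref{four}. The lower bound on $u$ follows from \eqref{four} with $z_t=x$.
\end{proof}

The next estimate is the main step. Its second half says that a short burst of extra diffusion, however intense, gains at most a multiple of its duration.

\begin{lemma}\label{lem:key}
	On $[0,T)\times B_\rho$, we have $D^2u\le K_\rho I$ and $H_k(D^2u)\ge-K_\rho$.
\end{lemma}

\begin{proof}
	Fix $(t,x)\in[0,T)\times B_\rho$. For the first bound, take a minimizer with $z_t=x$, and let $X^\pm$ be the states driven by $z\pm y$. By (B1), $|X^\pm-X|\le c|y|$ and $|X^++X^--2X|\le c|y|^2$. So \eqref{hb} and \eqref{four} give
	\begin{align*}
		u(t,x+y)+u(t,x-y)-2u(t,x)\le K\,\e[1+X_*]\,|y|^2\le K_\rho|y|^2.
	\end{align*}

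	For the second bound, fix $(\alpha,\gamma)\in U_k$, and let $0<\delta<T-t$ with $\delta\tr\alpha\le1$. Take a minimizer of $\ir_t$ for which $z_t$ is Gaussian with mean $x$ and covariance $\delta\alpha$. By means of an independent Brownian bridge, extend $z$ to $[t-\delta,t]$ as a Brownian motion with covariance $\alpha$ starting at $x$. On $[t-\delta,t)$, we use the filtration of $z$ and set $\gamma_s:=\gamma$ and $X_s:=z_s$. From the time $t$ on, we add the bridge to the filtration. Then $z$ is a martingale on $[t-\delta,T]$, and $\e[X_*^4+z_*^4]\le K_\rho$.

	The delayed process $(z_{s-\delta})_{s\in[t,T]}$, with the delayed filtration and the cost rate $\gamma_{s-\delta}$, is a $k$-control starting at $x$. Let $\tilde X$ be its state. Then
	\begin{align}\label{delay}
		u(t,x)-\e\,u(t,z_t)\le\lambda\gamma\delta-\lambda\,\e\int_{T-\delta}^T\gamma_s\,ds+\e\,\Xi,
	\end{align}
	where $\Xi:=\int_t^T[h(s,\tilde X_s)-h(s,X_s)]ds+h_T(\tilde X_T)-h_T(X_T)$. With $\Delta_s:=z_s-z_{s-\delta}$, we claim that
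	\begin{align}\label{claim}
		\e\,\Xi\le K_\rho\delta+3l\,\e|\Delta_T|^2.
	\end{align}

	Set $\Sigma:=\int_t^T|\Delta_s|^2ds=\int_0^\delta\sum_j|\Delta_{t+r+j\delta}|^2dr$, where the sum is over the $j\ge0$ with $t+r+j\delta\le T$. For each $r$, the $\Delta_{t+r+j\delta}$ are martingale differences. Burkholder's inequality in $L^4$ gives
	\begin{align}\label{Sig}
		(\e\,\Sigma^2)^{1/2}\le K_\rho\delta.
	\end{align}
	We have $\tilde X-X=Z-\Delta$, where $Z_s:=\int_t^s[f(r,\tilde X_r)-f(r,X_r)]dr$, and $Z_*^2\le c\Sigma$ by Gr\"onwall's inequality. Define the pathwise adjoint process $p$ by
	\begin{align*}
		-\dot p_s=\Psi_s:=Df(s,X_s)^*p_s+Dh(s,X_s),\qquad p_T=Dh_T(X_T).
	\end{align*}
	It satisfies $|p_s|+|\dot p_s|\le K(1+X_*)$, and
	\begin{align*}
		\frac{d}{ds}(p_s\cdot Z_s)=-Dh(s,X_s)\cdot Z_s-p_s\cdot Df(s,X_s)\Delta_s+O\big(|p_s|\,|Z_s-\Delta_s|^2\big).
	\end{align*}
	We expand $h$ and $h_T$ to first order at $X$, and use this identity to remove the terms linear in $Z$. We obtain
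	\begin{align}\label{Xi}
		\Xi\le-\int_t^T\Psi_s\cdot\Delta_s\,ds-Dh_T(X_T)\cdot\Delta_T+l|\Delta_T|^2+K(1+X_*)\Sigma.
	\end{align}
	By \eqref{Sig}, the last term has expectation at most $K_\rho\delta$. For the first two terms, we use
	\begin{align}\label{incr}
		\e[\Delta_s|\fr_{s-\delta}]=0,\qquad |X_s-X_{s-\delta}|\le|\Delta_s|+K\delta(1+X_*).
	\end{align}
	Subtracting $Dh_T(X_{T-\delta})$, we get $|\e[Dh_T(X_T)\cdot\Delta_T]|\le2l\,\e|\Delta_T|^2+K_\rho\delta$. Next, let $p_s:=p_t$ for $s<t$, and set $P_s:=\e[p_s|\fr_s]$ and $P'_s:=\e[p_s|\fr_{s-\delta}]$. The $L^2$ norm of $P_s'-P_{s-\delta}$ is at most $K_\rho\delta$, so
	\begin{align*}
		\e|P_s-P'_s|^2=\e|P_s|^2-\e|P'_s|^2\le\e|P_s|^2-\e|P_{s-\delta}|^2+K_\rho\delta.
	\end{align*}
	After integration, the right side telescopes, and $\int_t^T\e|P_s-P_s'|^2ds\le K_\rho\delta$. In $\e[\Psi_s\cdot\Delta_s]$, we replace $X_s$ by $X_{s-\delta}$ in the arguments of $Df$ and $Dh$. By \eqref{incr}, the term with $Dh$ then drops out, and $p_s$ can be replaced by $P_s-P'_s$. Therefore,
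	\begin{align*}
		|\e[\Psi_s\cdot\Delta_s]|\le K\,\e\big[(1+X_*)|X_s-X_{s-\delta}||\Delta_s|\big]+l\,\e\big[|P_s-P'_s||\Delta_s|\big].
	\end{align*}
	By \eqref{Sig}, \eqref{incr} and the Cauchy-Schwarz inequality, the integral of the right side over $[t,T]$ is at most $K_\rho\delta$. Together with \eqref{Xi}, this proves \eqref{claim}.

	Finally, $\e|\Delta_T|^2\le c\delta+c\,\e\int_{T-\delta}^T\gamma_sds$. For $\lambda\ge\lambda_0$, \eqref{delay} and \eqref{claim} give
	\begin{align*}
		u(t,x)-\e\,u(t,z_t)\le(\lambda\gamma+K_\rho)\delta.
	\end{align*}
	We divide by $\delta$ and let $\delta\to0$, to obtain $\lambda\gamma+\frac12\tr(\alpha D^2u(t,x))\ge-K_\rho$. The constant does not depend on $(\alpha,\gamma)$, so the second bound follows.
\end{proof}

The openness of $\dr$ has not been used so far. It enters in the following theorem, which shows that (a) implies (b) and completes the proof of Theorem~\ref{thm:main}.

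\begin{theorem}\label{thm:suf}
	Let $\sigma$ be of the form \eqref{sigma} with $\dr$ open. Under Assumptions (B1) and (B2), for $\lambda\ge\lambda_0(l,T,\sigma)$ and any $\xi$, Problem \eqref{P} has an optimal control $v_s=\psi(s,X_s)$ adapted to $(\xi,w)$. The function $\psi$, which depends on the law of $\xi$, is continuous on $[0,T)\times\brn$ and Lipschitz in $x$ on its compact subsets.
\end{theorem}

\begin{proof}
	Let $M$ be a value of $D^2u^k$ on $[0,T)\times B_\rho$. Lemma~\ref{lem:key} gives $M\le K_\rho I$ and $\tr((a(0)+I/k)M)\ge-K_\rho$. Since $a(0)>0$, these bound $|M|$. Hence, for a constant $L_\rho$ independent of $k$, the matrix $M$ belongs to
	\begin{align*}
		\kr_{\rho,k}:=\{M\in\sn:\ |M|\le L_\rho,\ \ \ell(v,M)\ge-L_\rho\ \text{ for all }|v|\le k\}.
	\end{align*}
	These sets are compact and convex, and decrease in $k$. Their intersection lies in $\dr$, which is the open set $\oo$. So one of them, say $\kr_\rho$, lies in $\oo$. The set $V_\rho:=\hv(\kr_\rho)$ is compact, and $\sigma$ is invertible on it by Lemma~\ref{lem:open}. For $k$ at least some $k_\rho$, we have $\kr_{\rho,k}\subset\kr_\rho$ and $|v|\le k$ on $V_\rho$. For such $k$ and $M\in\kr_\rho$,
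	\begin{align}\label{Hk}
		H_k(M)=H(M)+\frac{\tr M}{2k}=\min_{v\in V_\rho}\ell(v,M)+\frac{\tr M}{2k},
	\end{align}
	and the minimum over $U_k$ is attained only at $(a(\hv(M))+I/k,|\hv(M)|^2)$.

	The last operator in \eqref{Hk} is concave and uniformly elliptic on $\sn$, uniformly in $k$. By the bounds on $u^k$ and $D^2u^k$, the function $q=f\cdot Du^k+h$ is bounded and Lipschitz in $x$ on $[0,T)\times B_\rho$, uniformly in $k$. Lemma~\ref{lem:reg} now gives uniform H\"older bounds for $D^2u^k$ on compact subsets of $[0,T)\times B_\rho$. In particular, $Dq$ is H\"older continuous in $x$ there. By \eqref{HJB} and \eqref{Hk}, a spatial difference quotient of $u^k$ solves a linear equation, whose matrix is $I/(2k)$ plus an average of $DH$ over a segment in $\kr_\rho$. This matrix is uniformly elliptic and H\"older continuous, and the source term is a difference quotient of $q$. A second use of Lemma~\ref{lem:reg} shows that $D^2u^k$ is locally Lipschitz in $x$, uniformly in $k$.

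	Along a subsequence, the functions $\psi^k:=\hv(D^2u^k)$ therefore converge locally uniformly on $[0,T)\times\brn$ to a function $\psi$ with the stated regularity. For $k\ge k_\rho$, they take values in $V_\rho$ on $[0,T)\times B_\rho$. Let $X^k$ be the state of $\pi^k$. As $\mathcal{E}=0$ for $\pi^k$, we have almost everywhere, for $k\ge k_\rho$,
	\begin{align}\label{fb}
		\alpha_s=a(\psi^k(s,X^k_s))+I/k,\qquad\gamma_s=|\psi^k(s,X^k_s)|^2\qquad\text{on }\{|X_s^k|<\rho\}.
	\end{align}
	By \eqref{four},
	\begin{align*}
		\e\big[(X^k_*)^2\,\mathbf{1}_{\{X^k_*\ge\rho\}}\big]\le K\,\e\min\big\{1+|\xi|^2,\ (1+|\xi|^4)/\rho^2\big\}\to0\qquad\text{as }\rho\to\infty.
	\end{align*}
	By \eqref{fb}, the drift and covariance of $X^k$ are uniformly bounded until it leaves $B_\rho$. So the laws of $X^k$ are tight, with uniformly integrable second moments. A subsequence converges in $W_2$ on path space to a law with marginals $m_s$. We pass to the limit in the martingale problem, using compactly supported test functions and \eqref{fb}. The limit is the law of a weak solution of
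	\begin{align*}
		dX_s=f(X_s,m_s,s)\,ds+\sigma(\psi(s,X_s))\,dw_s.
	\end{align*}
	Regard the flow $m$ as given. This equation has pathwise uniqueness, by local Lipschitz continuity before $T$ and continuity of the paths at $T$. By the Yamada-Watanabe theorem, it has a solution on the original space with $X_0=\xi$, adapted to $(\xi,w)$ and with the same law. In particular, $X_s$ has the law $m_s$.

	Set $v_s:=\psi(s,X_s)$. Inserting a continuous cutoff in \eqref{fb}, we find that $\e\int_0^T|v_s|^2ds\le\liminf_k\e^{\pi^k}\Gamma_T$. The other costs converge by (B2). By \eqref{limsup}, $v$ is an admissible control with state $X$, and $J(v)\le\liminf_kJ_k(\pi^k)\le\inf J$.
\end{proof}

\section{Application to Particular Volatility Functions and to Uniqueness}\label{sec:app}

Whether $\dr$ is open is a finite-dimensional question. We settle it in several cases.

\begin{theorem}\label{thm:alg}
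	Let $\sigma$ be of the form \eqref{sigma}, and write $C(v)=\sum_{i=1}^dv_iC_i$.
	\begin{enumerate}
		\item[(i)] If $n=1$, then $\dr$ is open.
		\item[(ii)] If $d=1$ and $C_1\ne0$, then $\dr$ is open if and only if $\sigma_0C_1^*+C_1\sigma_0^*$ is a nonzero multiple of $C_1C_1^*$.
		\item[(iii)] If $1\le d<n(n+1)/2$, then the pairs $(\sigma_0,C)$ with $\dr$ open lie in a proper algebraic subset.
		\item[(iv)] Let $\sigma_0=I$, and let $C$ be an isometry onto a subspace $\mathcal{V}\subset\sn$. Then $\dr$ is open if and only if $\mathcal{V}$ is a Jordan algebra, that is, $V^2\in\mathcal{V}$ for all $V\in\mathcal{V}$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	Suppose that $b(M)=0$ and $A(M)\ne\lambda I$. Then $A(rM)$ is positive semidefinite and singular for some real $r$, and $rM\in\dr\setminus\oo$. So, if $\dr$ is open, $b(M)=0$ implies $A(M)=\lambda I$. Taking orthogonal complements in $\sn$, we obtain the necessary condition
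	\begin{align}\label{span}
		C(v)C(v)^*\in\operatorname{span}\{\sigma_0C_i^*+C_i\sigma_0^*:1\le i\le d\}\qquad\text{for all }v\in\brd.
	\end{align}

	(i) If $A(M)e=0$ with $e\ne0$, then $M\ne0$ and $C(e)\ne0$. So $b(M)\cdot e\neq0$, and $M\notin\dr$.

	(ii) Necessity follows from \eqref{span}. Conversely, $A(M)=0$ means that $\tr(C_1C_1^*M)=-2\lambda$. The hypothesis then gives $b(M)\ne0$, so $M\notin\dr$.

	(iii) By \eqref{span}, the Gram determinant of the $d+1$ matrices $C_1C_1^*$ and $\sigma_0C_i^*+C_i\sigma_0^*$ vanishes. This polynomial in $(\sigma_0,C)$ is not identically zero. Indeed, take $\sigma_0=I$ and $C_1=\operatorname{diag}(1,2,0,\dots,0)$, and choose $C_2,\dots,C_d\in\sn$ so that $C_1^2,C_1,\dots,C_d$ are linearly independent.

	(iv) Necessity follows from \eqref{span}. Conversely, let $\mathcal{V}$ be a Jordan algebra, and let $M'$ be the orthogonal projection of $M$ on $\mathcal{V}$. For $V=C(v)$, we have
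	\begin{align*}
		\ell(v,M)=\tr\big((\lambda I+\tfrac12M')V^2\big)+\tr(M'V)+\tfrac12\tr M.
	\end{align*}
	If all eigenvalues of $M'$ exceed $-2\lambda$, then $M\in\oo$. Otherwise, let $\Pi$ be the spectral projection of $M'$ for an eigenvalue $\kappa\le-2\lambda$. It is a polynomial in $M'$ without constant term, so $\Pi\in\mathcal{V}$. For $V=r\Pi$, the Lagrangian equals $[(\lambda+\kappa/2)r^2+\kappa r]\tr\Pi+\frac12\tr M$. This tends to $-\infty$ as $r\to\infty$, so $M\notin\dr$.
\end{proof}

Part (ii) gives the claims about \eqref{three}. The subspaces in (iv) are the quadratic subspaces of Seely \cite{Se}. They show that enlarging the set of controls can both destroy and restore the existence property. In the plane, it holds for $\mathcal{V}=\br e_1e_1^*$, fails when the off-diagonal entry is controlled as well, and holds again for $\mathcal{V}=\mathbb{S}^2$.

For uniqueness, there is no such dichotomy.

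\begin{theorem}\label{thm:uniq}
	Let $\sigma$ be of the form \eqref{sigma} with $C\ne0$, and let the filtration be generated by $w$. There is a drift satisfying (B1) with the following property. For all $T,\lambda>0$ and all large $\rho$, Problem \eqref{P} with the costs \eqref{quad} and $\xi=\rho e_1$ does not have exactly one optimal control. If $\dr$ is open and $\lambda\ge\lambda_0$, it has at least two.
\end{theorem}

\begin{proof}
	Choose $y\in\brn$ and $v'\in\brd$ with $|\sigma(v')^*y|\ne|\sigma_0^*y|$. The drift
	\begin{align*}
		f(x,m,s):=-\Phi(m)^2e_1,\qquad\Phi(m):=\int_\brn\sin\big(y\cdot(x'-\bar m)\big)\,dm(x'),
	\end{align*}
	satisfies (B1). With $N:=\int_0^\cdot\sigma(v)dw$, we have $\Phi(m_s)=\e\sin(y\cdot N_s)$, and
	\begin{align*}
		J(v)=\e\int_0^T\big(\lambda|v_s|^2+|\sigma(v_s)|^2\big)ds+\Big(\rho-\int_0^T\Phi(m_s)^2ds\Big)^2.
	\end{align*}
	Replacing $v(w)$ by $v(-w)$ changes the law of $N$ into that of $-N$, and leaves $J$ unchanged. A unique optimal control would be invariant under this map. It would then have $\Phi(m_s)=0$ for all $s$, and a cost of at least $\rho^2$.

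	Now use the control which equals $v'$ when $s>T/2$ and $\sin(y\cdot\sigma_0w_{T/2})>0$, and equals $0$ otherwise. For $r>0$, it gives
	\begin{align*}
		\Phi(m_{T/2+r})=\e\big[\big(\sin(y\cdot\sigma_0w_{T/2})\big)^+\big]\Big(\exp\big(-\tfrac r2|\sigma(v')^*y|^2\big)-\exp\big(-\tfrac r2|\sigma_0^*y|^2\big)\Big)\ne0.
	\end{align*}
	Its cost is $K+(\rho-\kappa)^2$, with $K$ and $\kappa>0$ independent of $\rho$. This is less than $\rho^2$ for large $\rho$. The last claim follows from Theorem~\ref{thm:suf}.
\end{proof}

\begin{remark}\label{rem:BHY}
	In \cite[Theorem 4]{BHY}, the threshold is $C(l,T)$, and there $l$ also bounds the Lipschitz constant of $D_vg$. This forces $\lambda\le l/2$. Take the third volatility in \eqref{three}, $l\ge2$ and $\lambda=l/2$. The problem of Theorem~\ref{thm:nec} satisfies (B1')-(i), (B2') and (B3) of \cite{BHY} with the constant $l$, and it has no optimal control. So any valid threshold obeys
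	\begin{align*}
		C(l,T)>l/2\qquad\text{for all }l\ge2\text{ and }T>0,
	\end{align*}
	and no problem meets it. If the term $\lambda|v|^2$ is not counted in $l$, as here, then the assertion for large $\lambda$ is false as stated. The step of the proof that fails is the Lipschitz estimate (25) of \cite{BHY} for the adjoint processes, in which an increment of $D_XF$ multiplies an unbounded adjoint. Within the class \eqref{sigma}--\eqref{P} under (B1) and (B2), Theorem~\ref{thm:main} identifies exactly when the existence part survives. The necessary condition of \cite{BHY}, and its result for linear dynamics with convex costs, are not affected.
\end{remark}

\begin{remark}
	Let $\omega>0$ satisfy $r\omega(r)\to\infty$ as $r\to\infty$. For large $\rho$, any given number of derivatives of $f_\rho$ in Theorem~\ref{thm:nec} are bounded by $\omega(|x|)$. So, when $\dr$ is not open, no decay assumption on the drift at a rate slower than $1/|x|$ restores statement (b). The rate $1/|x|$ is the one imposed on the second derivatives in the different settings of \cite{BWYY,BHTY2}. We do not claim a criterion for volatilities which depend on the state or its law, or for controls which also enter the drift.
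\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

Fix $\zeta_0=(s_0,x_0)$ in a compact subset of $Q$. The function $u(s,x)+\int_{s_0}^sq(r,x_0)dr$ solves \eqref{pde} with the source $q(s,x)-q(s,x_0)$. This source satisfies the condition of (R2) at $\zeta_0$. Let $M(\zeta_0)$ be the Hessian of the resulting polynomial. The added function of time cancels in second differences, so
\begin{align*}
	u(s,x+y)+u(s,x-y)-2u(s,x)=y^*M(\zeta_0)y+O(r^{2+\tau'})
\end{align*}
for small $r$, $s_0\le s\le s_0+r^2$ and $|x-x_0|,|y|\le r$. Given two points at distance $r$, we evaluate both expansions at the later one. This shows that the two matrices differ by $O(r^{\tau'})$. At each fixed time, the uniform expansions show that $u$ is of class $C^2$ in $x$, with $D^2u=M$. The gradient is jointly continuous by interpolation. Finally, $u$ has the right time derivative $-F(M(\zeta_0),\zeta_0)-q(\zeta_0)$ at $\zeta_0$. This is continuous in $\zeta_0$, so $u\in C^{1,2}(Q)$.

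\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S(r)=\exp(-1/r)$ for small $r>0$. For every $j$ and $\kappa\in(0,1)$, we have
\begin{align}\label{S}
	|S^{(j)}|\le K_{j,\kappa}\,S^{1-\kappa}.
\end{align}
Put $c_0:=|M_0|+2$ and $\omega(y):=S(|y|^2-1)$, and define
\begin{align*}
	\varphi_0(y):=\tfrac12y^*(M_0-2I)y+\tfrac{c_0}2\int_0^{|y|^2}S(r-1)\,dr.
\end{align*}
Then
\begin{align}\label{hess}
	2I+D^2\varphi_0=M_0+c_0\omega I+2c_0S'(|y|^2-1)\,yy^*\ge(1-\omega)M_0+\omega(M_0+c_0I).
\end{align}
Since $A(M_0)\ge0$ and $M_0+c_0I\ge0$, we get $A(2I+D^2\varphi_0)\ge\lambda\omega I$. For $|y|\ge2$, the function $\varphi_0$ is a convex quadratic polynomial. Let
\begin{align*}
	\varphi(y):=\big[1-S\big(\epsilon\log(|y|/2)\big)\big]\varphi_0(y).
\end{align*}
The cutoff equals $1$ on $B_2$ and has compact support. Its first and second derivatives are $O(\epsilon/|y|)$ and $O(\epsilon/|y|^2)$. For small $\epsilon$, we thus have $2I+D^2\varphi\ge0$ on $|y|\ge2$. Hence $A(2I+D^2\varphi)\ge\lambda\omega I$ everywhere. Next, set
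\begin{align*}
	\theta(s):=1-S\Big(\frac{T/3-s}{\delta}\Big)-S\Big(\frac{s-2T/3}{\delta}\Big),\qquad\eta(s,y):=1-\theta(s)+\theta(s)\omega(y).
\end{align*}
Then $\eta\ge\max\{1-\theta,\omega\}$, and $\eta$ vanishes exactly on $\mathcal{Z}$, to infinite order. As $A$ is affine, $A(M)\ge\lambda\eta I$. Together with \eqref{hess}, this proves (i).

Let $v_0$ minimize $\ell(\cdot,M_0)$. The vector $\beta:=D_v\ell(v_0,M)$ is a linear function of $M-M_0$. Outside $\mathcal{Z}$, we have
\begin{align}\label{Hf}
	\hv(M)=v_0-\tfrac12A(M)^{-1}\beta,\qquad H(M)=\ell(v_0,M)-\tfrac14\Theta,\qquad\Theta:=\beta^*A(M)^{-1}\beta.
\end{align}
The formula for $H$ holds on $\mathcal{Z}$ too, if we put $\Theta=0$ there. For $|y|\le1$, we have $\eta=1-\theta$ and $M-M_0=\eta(2I-M_0)$. So \eqref{Hf} bounds $\hv(M)$ independently of $\delta$, which is (iii).

It remains to show that $\Theta$ is smooth. Let $\partial^j$ denote any derivative of order $j$ in $(s,y)$. We write
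\begin{align*}
	M-M_0=(2I+D^2\varphi-M_0)-(1-\theta)D^2\varphi.
\end{align*}
By \eqref{S} and \eqref{hess}, $\partial^j(M-M_0)=O(\eta^{1-\kappa})$ for all $j\ge0$ and $\kappa\in(0,1)$. Since $A(M)^{-1}=O(\eta^{-1})$, repeated differentiation gives $\partial^j(A(M)^{-1})=O(\eta^{-1-j\kappa})$. Hence $\partial^j\Theta=O(\eta^{1-(j+2)\kappa})$ outside $\mathcal{Z}$. Choosing $\kappa$ small, we see that every derivative of $\Theta$ is $O(\eta^{1/2})$, and so is smaller than any power of the distance to $\mathcal{Z}$. By induction on $j$, the function $\Theta$ is smooth, with all derivatives zero on $\mathcal{Z}$. This proves (ii).

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

A law of continuous paths $(z,\mathcal{A},\Gamma)$ with $z_t\in L^2$ is a $k$-control exactly when two conditions hold. First, $(\mathcal{A},\Gamma)$ starts at $0$ and has all its difference quotients in $U_k$. Second, $z$ and $zz^*-\mathcal{A}$ are martingales in the canonical filtration. Both conditions are preserved by mixtures. The increments of $z$ satisfy Kolmogorov's criterion uniformly, and $z_*^2$ is uniformly integrable when the law of $z_t$ is fixed. So the conditions are preserved by limits, and the set is compact for $W_2$.

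By Gr\"onwall's inequality, the law of the state depends continuously on the law of $z$. Thus $J_k$ is continuous, and has a minimizer $\pi^k$. We have $\e X_*^2\le K+c\,\e\Gamma_T$, so $J_k\ge(\lambda-c)\e\Gamma_T-K$. Comparison with $v=0$ gives $\e\Gamma_T+\e X_*^2\le K$ under $\pi^k$. For any control $v$, the process
\begin{align*}
	\xi+\int_0^\cdot\sigma\big(v\mathbf{1}_{\{|v|\le k\}}\big)dw+k^{-1/2}w',
\end{align*}
with $\gamma=|v|^2\mathbf{1}_{\{|v|\le k\}}$, defines a $k$-control whose cost tends to $J(v)$. This proves \eqref{limsup}.

Now fix $k$, and write $\pi=\pi^k$ and $m=m^k$. We regard the solution $X$ of $X_s=z_s+\int_0^sf(X_r,m_r,r)dr$ as a function of the path $z$. Define $h_T:=\frac{dG_T}{d\nu}(m_T)$, and define $p$ and $h$ together by
\begin{align*}
	p_s&=Dh_T(X_T)+\int_s^T\big[D_xf(X_r,m_r,r)^*p_r+Dh(r,X_r)\big]dr,\\
	h(s,y)&=\frac{dG}{d\nu}(m_s,s)(y)+\e^\pi\Big[p_s\cdot\frac{df}{d\nu}(X_s,m_s,s)(y)\Big].
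\end{align*}
This is a linear ordinary differential equation for $p$ in $L^2(\pi)$, with bounded operators. It has a unique solution, and $\e^\pi|p_s|^2\le K$. The bounds \eqref{hb} follow from (B1) and (B2).

Let $\pi'$ be another $k$-control with the same initial law, and let $\pi^\epsilon:=\pi+\epsilon(\pi'-\pi)$. Denote its flow of state laws by $m^\epsilon$, and its state, as a function of $z$, by $X+\eta$. In the rest of the proof, error terms may depend on $\pi'$ and $k$. By (B1),
\begin{align*}
	\sup_z|\eta_s|\le c\int_0^sW_1(m_r^\epsilon,m_r)\,dr,\qquad W_1(m_s^\epsilon,m_s)\le\sup_z|\eta_s|+O(\epsilon).
\end{align*}
So both quantities are $O(\epsilon)$, and $W_2(m^\epsilon_s,m_s)=O(\epsilon^{1/2})$, uniformly in $s$. For any function $\phi$ with a Lipschitz gradient, it follows that
\begin{align}\label{test}
	\int_\brn\phi\,d(m_s^\epsilon-m_s)=\e^\pi[D\phi(X_s)\cdot\eta_s]+\epsilon\int\phi(X_s)\,d(\pi'-\pi)+O(\epsilon^2).
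\end{align}
By \eqref{taylor}, uniformly in $s$ and $z$,
\begin{align*}
	\dot\eta_s=D_xf(X_s,m_s,s)\eta_s+\int_\brn\frac{df}{d\nu}(X_s,m_s,s)\,d(m_s^\epsilon-m_s)+o(\epsilon).
\end{align*}
Differentiating $\e^\pi[p_s\cdot\eta_s]$, we obtain
\begin{align*}
	\e^\pi[Dh_T(X_T)\cdot\eta_T]=\int_0^T\Big\{\int_\brn\Big[h(s,\cdot)-\frac{dG}{d\nu}(m_s,s)\Big]d(m^\epsilon_s-m_s)-\e^\pi[Dh(s,X_s)\cdot\eta_s]\Big\}ds+o(\epsilon).
\end{align*}
We expand $G$ and $G_T$ by \eqref{taylor}, apply \eqref{test} to $h_T$, insert the last identity, and apply \eqref{test} to $h(s,\cdot)$. All terms containing $\eta$ cancel, and we are left with
\begin{align*}
	0\le J_k(\pi^\epsilon)-J_k(\pi)=\epsilon\big[\ir_0(\pi')-\ir_0(\pi)\big]+o(\epsilon).
\end{align*}
Hence $\pi$ minimizes $\ir_0$.

\end{document}
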